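# ON THE ROLE OF SIGNS IN ADAPTIVE ESTIMATION OF A QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

Efromovich and Low showed that, in Gaussian white noise, adaptive estimation of $\sum\theta_i^2$ over the hyperrectangles $|\theta_i|\le Qi^{-\alpha}$ costs a logarithmic factor when $1/2<\alpha<3/4$. We show that this factor is the price of not knowing the signs of the coefficients. Known signs leave the minimax rates unchanged, yet one estimator then attains these rates for all $\alpha>1/2$ and all $Q$. If the assumed signs are wrong, it still attains the rates of Efromovich and Low.

For $1/2<\alpha<3/4$ we determine how much sign information is needed. Over the boxes $-\varepsilon_iQi^{-\alpha}\le\theta_i\le Qi^{-\alpha}$, with an arbitrary known sequence $\varepsilon_i\in[0,1]$, we find the optimal adaptive rate. If the signs in each dyadic block of length $J$ come from a known list of $\exp(O(\sqrt J))$ patterns, adaptation costs only a constant. The order $\sqrt J$ cannot be increased, and some lists of at most $\exp\sqrt{J\log_2J}$ patterns force the full logarithmic loss. Over Besov bodies with index $p\ge2$, known signs remove the loss if and only if $p>2$.

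*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G20.

*Key words and phrases.* Quadratic functional, adaptation, hyperrectangle, orthosymmetry, sign constraints.

**1. Introduction.** Estimating $\int_0^1f^2(t)\,dt$ in Gaussian white noise amounts to estimating $F(\theta)=\sum_{i\ge1}\theta_i^2$ from the empirical Fourier coefficients

$$Y_i=\theta_i+n^{-1/2}z_i,\qquad i=1,2,\dots,\tag{1.1}$$

where the $z_i$ are independent standard normal variables. Write $\mathcal R(\Theta,\hat F_n)=\sup_{\theta\in\Theta}E_\theta(\hat F_n-F(\theta))^2$. For $\alpha>1/2$ let $H(\alpha,Q)=\{\theta:|\theta_i|\le Qi^{-\alpha},\ i\ge1\}$. The minimax risk over this hyperrectangle is of order

$$R_n(\alpha)=n^{-2\kappa},\qquad \kappa=\min\Big\{\frac{4\alpha-2}{4\alpha-1},\frac12\Big\};\tag{1.2}$$

see Donoho and Nussbaum (1990) and Fan (1991). The case $\alpha<3/4$, where the rate is slower than $n^{-1}$, is called irregular.

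Efromovich and Low (1996) proved that the rates (1.2) cannot be attained simultaneously. Let $\alpha<3/4$. An estimator which is rate optimal for some larger smoothness, even up to logarithmic factors, satisfies

$$E_0\hat F_n^2=O\big(n^{-\delta}R_n(\alpha)\big)\quad\text{for some }\delta>0.\tag{1.3}$$

This forces its risk over $H(\alpha,Q)$ to be at least of order $R_n(\alpha)B_n(\alpha)$, where $B_n(\alpha)=(\ln n)^\kappa$. They constructed an estimator with this risk. They also showed that efficiency for $\alpha>3/4$ is incompatible with the rate $n^{-1}$ at $\alpha=3/4$.

Further adaptive procedures were given by Gayraud and Tribouley (1999) and Laurent and Massart (2000), and constants were studied by Klemelä (2006). Cai and Low (2006) found the adaptive rates over Besov and $L_p$ balls, and proved that no pair of such balls with different minimax rates admits adaptation without loss. The logarithm reappears in density and regression models; see Giné and Nickl (2008) and Liu, Mukherjee, Robins and Tchetgen Tchetgen (2021).

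The sets in these sequence model results are orthosymmetric, that is, invariant under all changes of sign. The lower bound of Efromovich and Low is stated under this assumption. To see what depends on it, consider

$$H^+(\alpha,Q)=\{\theta:0\le\theta_i\le Qi^{-\alpha},\ i\ge1\}.$$

This is the translate $\mu+H(\alpha,Q/2)$, where $\mu_i=Qi^{-\alpha}/2$. We have

$$F(\mu+\zeta)=F(\mu)+2\langle\mu,\zeta\rangle+F(\zeta),\tag{1.4}$$

and $\langle\mu,Y-\mu\rangle$ estimates $\langle\mu,\zeta\rangle$ without bias and with variance $F(\mu)/n$. The square roots of the two minimax risks therefore differ by $O(n^{-1/2})$. In the irregular case, $H^+(\alpha,Q)$ and $H(\alpha,Q/2)$ have asymptotically the same minimax risk, including the constant.

Nevertheless, the sets $H^+(\alpha,Q)$ admit adaptation without any loss in rate. The idea can be seen in a block of $J$ coefficients, all equal to $a$. Its energy $Ja^2$ is comparable to the error $\sqrt J/n$ of the unbiased estimator when $na^2\asymp J^{-1/2}$. At that amplitude the sum of the observations is already about $J^{1/4}$ standard deviations from zero. The sum does not determine the energy of a general block, but it gives a very reliable lower bound. Such a bound certifies that the variance of the unbiased estimator can be afforded. The gain requires statistics that are not functions of the $Y_i^2$, since any function of the squares has the same maximum risk over $H^+(\alpha,Q)$ as over $H(\alpha,Q)$.

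For linear functionals, Cai and Low (2005) showed that the cost of adaptation depends on the geometry between the classes and can vanish under shape constraints. That is the closest precedent known to us. Sums and maxima of sums are classical tests for one-sided alternatives; see Ingster and Suslina (2003) and Addario-Berry, Broutin, Devroye and Lugosi (2010). On the other hand, positivity alone does not improve the testing radius over an orthant [Wei, Wainwright and Guntuboyina (2019)], and this is reflected in our negative result for Sobolev classes. We know of no earlier determination of adaptive rates for $F$ under sign constraints.

Section 2 defines classes with partial sign information and gives two lower bounds. Section 3 constructs an estimator which attains both. The regular case and Besov bodies are discussed in Section 4, and Section 5 contains the proofs. Constants $c$ and $C$ may depend on fixed quantities such as $\alpha$, $Q$ and $\delta$, but not on $n$ or $\theta$. Risk bounds are asserted for all sufficiently large $n$.

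**2. Lower bounds under sign information.** Divide the indices into the blocks $D_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. Sign information is described by two known objects:

- nonempty lists $\mathcal S_k\subset\{-1,1\}^{D_k}$ of sign patterns, with entropies $h_k=\ln|\mathcal S_k|$;
- tolerances $\varepsilon_i\in[0,1]$.

Let $H(\alpha,Q;\mathcal S,\varepsilon)$ consist of those $\theta$ for which, for every $k$, some $s\in\mathcal S_k$ satisfies

$$-\varepsilon_iQi^{-\alpha}\le s_i\theta_i\le Qi^{-\alpha},\qquad i\in D_k.\tag{2.1}$$

The choice $\varepsilon\equiv1$ gives $H(\alpha,Q)$. The choice $\varepsilon\equiv0$, with each list containing only the all-plus pattern, gives $H^+(\alpha,Q)$.

Every one of these classes lies in $H(\alpha,Q)$ and contains a reflection of $H^+(\alpha,Q)$. Hence every one has minimax rate $R_n(\alpha)$. For $\alpha<3/4$ the lower bound follows from (1.4), and for $\alpha\ge3/4$ it follows by varying $\theta_1$ alone.

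Set $d_n=n^{-1}\sqrt{\ln n}$ and

$$w_n(\alpha)=\sup\Big\{\sum_ix_i:\ 0\le x_i\le\varepsilon_ii^{-2\alpha},\ \sum_ix_i^2\le d_n^2\Big\}.\tag{2.2}$$

This is the modulus (2.2) of Efromovich and Low (1996), evaluated at $d_n$, for the symmetric box with half-widths $\sqrt{\varepsilon_i}\,i^{-\alpha}$. Up to the factor $Q$, each half-width is the geometric mean of the distances from the origin to the two faces in (2.1).

THEOREM 2.1. *Let $1/2<\alpha<3/4$, and let $\mathcal S$ and $\varepsilon$ be arbitrary. If $\hat F_n$ satisfies* (1.3), *then*

$$\mathcal R\big(H(\alpha,Q;\mathcal S,\varepsilon),\hat F_n\big)\ge c\{R_n(\alpha)+w_n^2(\alpha)\}.\tag{2.3}$$

For an illustration fix $\gamma_1,\gamma_2\ge0$. Suppose that, for each $k\ge1$, exactly $\lceil2^kk^{-\gamma_1}\rceil$ of the tolerances in $D_k$ equal $k^{-\gamma_2}$ and the others vanish. We show in Section 5 that

$$w_n^2(\alpha)\asymp R_n(\alpha)(\ln n)^{(4\alpha-2-4\alpha\gamma_1-2\gamma_2)/(4\alpha-1)}.\tag{2.4}$$

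When $\gamma_1=\gamma_2=0$ this is the bound of Efromovich and Low.

The next result shows that their bound does not need the full group of sign changes, which has entropy $2^k\ln2$ in block $k$. A very small subgroup suffices.

THEOREM 2.2. *Let $\ell$ be a nondecreasing function on $[1,\infty)$ such that $\ell(1)=1$ and $\ell(x)/x$ is nonincreasing. There are subgroups $\mathcal S_k$ of $\{-1,1\}^{D_k}$ with*

$$h_k\le\sqrt{2^k\ell(k)},\qquad k\ge1,$$

*and with the following property. For every $1/2<\alpha<3/4$, every $Q>0$ and every $\hat F_n$ satisfying* (1.3),

$$\mathcal R\big(H(\alpha,Q;\mathcal S,0),\hat F_n\big)\ge cR_n(\alpha)\,\ell(\ln n)^\kappa.\tag{2.5}$$

The choice $\ell(x)=x$ gives the full factor $B_n(\alpha)$. The loss is unbounded whenever $\ell(x)\to\infty$, however slowly.

REMARK 2.1. If $h_k\ge c2^k$ for all large $k$, then (2.5) holds with $\ell(x)=x$ for every choice of the lists. This is shown after the proof of Theorem 2.2.

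**3. An adaptive estimator.** Fix a sequence $b_n\to\infty$ with $1\le b_n\le\ln n$. Let

$$k_0=\lfloor\log_2(n/b_n)\rfloor,\qquad k_1=\lfloor2\log_2n\rfloor,\qquad \mathcal K=\{k_0,\dots,k_1\}.$$

For $M\subset\mathcal K$ put $D_M=\bigcup_{k\in M}D_k$, and let $I=D_{\mathcal K}$ and $I_0=\{i:i<2^{k_0}\}$. For a finite set $A$ of indices write

$$X(A)=\sum_{i\in A}(Y_i^2-n^{-1}),\qquad F(A)=\sum_{i\in A}\theta_i^2.$$

The noise level of $X(D_k)$ is of order $\sigma_k=2^{k/2}/n$.

Let $\mathcal A$ be the family of all sets $\{i\in I:\varepsilon_i>yi^\beta\}$ with $y>0$ and $\beta\in\mathbb R$. It contains the empty set. Its members are the subsets of the points $(\ln i,\ln\varepsilon_i)$, $\varepsilon_i>0$, lying above a line. These form a class of Vapnik–Chervonenkis dimension at most two, and $|I|\le2n^2$. Hence $|\mathcal A|\le4n^4$ by the lemma of Sauer (1972).

For $k\in\mathcal K$ define the linear statistics and their error bounds

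$$T_k=\frac{\sqrt n}{2^{3k/4}}\max_{s\in\mathcal S_k,\,A\in\mathcal A}\ \sum_{i\in D_k\setminus A}s_iY_i,\qquad \nu_k=2^{-k/4}\sqrt{2(h_k+13\ln n)}.\tag{3.1}$$

They determine the threshold applied to the energy of the block. Let

$$\psi(\lambda)=8\big[\min\{\ln n,\ \ln_+(\lambda^{-2})\}\big]^{1/2}\quad\text{for }\lambda>0,$$

where $\ln_+=\max(\ln,0)$, and let $\psi(\lambda)=8\sqrt{\ln n}$ for $\lambda\le0$. This function is nonincreasing. Set

$$t_k=\psi(T_k-\nu_k),\qquad V_k=\big(X(D_k)-\sigma_kt_k\big)_+.\tag{3.2}$$

Thus the threshold has the usual order $\sqrt{\ln n}$ when the linear statistic sees nothing, and decreases to zero as it certifies more energy. The estimator is

$$\tilde F_n=X(I_0)+G,\qquad G=\max_{M\subset\mathcal K,\,A\in\mathcal A}\Big\{\sum_{k\in\mathcal K\setminus M}V_k+X(A\cap D_M)-8d_n|A\cap D_M|^{1/2}\Big\}.\tag{3.3}$$

It does not depend on $\alpha$ or $Q$. If $\varepsilon\equiv0$, then $\mathcal A=\{\emptyset\}$ and simply $G=\sum_{k\in\mathcal K}V_k$.

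Thresholding of block energies goes back to Gayraud and Tribouley (1999), and penalized maximization to Laurent and Massart (2000). The new ingredient is the choice of the thresholds by (3.1).

THEOREM 3.1. *Let $1/2<\alpha<3/4$ and $Q>0$, and put $L_n=\max_{k\in\mathcal K}2^{-k}h_k^2$. For arbitrary $\mathcal S$ and $\varepsilon$,*

$$\mathcal R\big(H(\alpha,Q;\mathcal S,\varepsilon),\tilde F_n\big)\le C\{R_n(\alpha)(1+L_n^\kappa)+w_n^2(\alpha)\}.\tag{3.4}$$

*Moreover, whether or not the sign information is correct,*

$$\mathcal R\big(H(\alpha,Q),\tilde F_n\big)\le CR_n(\alpha)B_n(\alpha).\tag{3.5}$$

Applying (3.5) with a larger value of $\alpha$ shows that $\tilde F_n$ satisfies (1.3). The bounds of Section 2 therefore apply to it.

COROLLARY 3.1. *Let $\varepsilon$ be arbitrary, and consider the classes $H(\alpha,Q;\mathcal S,\varepsilon)$ with $1/2<\alpha<3/4$.*

(i) *If $h_k=O(2^{k/2})$, the best rate among estimators satisfying* (1.3) *is $R_n(\alpha)+w_n^2(\alpha)$. The estimator $\tilde F_n$ attains it for all $\alpha$ and $Q$.*

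(ii) *Under the same condition, an estimator attaining the minimax rate for all $Q$ and all $\alpha$ in an open subinterval exists if and only if $w_n^2(\alpha)=O(R_n(\alpha))$ for each $\alpha$ in that subinterval.*

(iii) *For the groups of Theorem* 2.2, *the best rate under* (1.3) *is $R_n(\alpha)\ell(\ln n)^\kappa+w_n^2(\alpha)$, and $\tilde F_n$ attains it.*

Part (i) combines (2.3) and (3.4). For (ii), note that rate optimality at a larger point of the subinterval implies (1.3). For (iii), use also (2.5), the inclusion $H(\alpha,Q;\mathcal S,0)\subset H(\alpha,Q;\mathcal S,\varepsilon)$, and $L_n\le\ell(2\log_2n)\le3\ell(\ln n)$.

In particular, when $\varepsilon\equiv0$, the condition $h_k=O(2^{k/2})$ guarantees adaptation without loss, and no larger order of entropy does.

REMARK 3.1. In the example (2.4), with lists of one pattern, the loss at $\alpha$ is bounded exactly when

$$2\alpha\gamma_1+\gamma_2\ge2\alpha-1.$$

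So it is enough that, in block $k$, the coefficients cross zero by at most a fraction $k^{-1/2}$ of their permitted size. It is also enough that all signs be known except at a specified fraction $k^{-1/3}$ of the positions.

The latter class can also be written with $\varepsilon\equiv0$ and lists of entropy of order $2^kk^{-1/3}$. Between the orders $2^{k/2}$ and $2^k$, therefore, the loss depends on the structure of the lists as well as on their size.

REMARK 3.2. Consider the translates of functions of positive type,

$$f(t)=\sqrt2\sum_{j\ge1}a_j\cos(2\pi j(t-t_0)),\qquad 0\le a_j\le Q(2j)^{-\alpha},$$

with $t_0$ unknown. Their trigonometric coefficients are $\theta_{2j-1}=a_j\sin(2\pi jt_0)$ and $\theta_{2j}=a_j\cos(2\pi jt_0)$. The sines and cosines indexed by $D_k$ have at most $2^{2k+1}$ zeros in $[0,1)$ altogether, so that many sign patterns suffice.

The subfamily $t_0=0$ is a copy of $H^+(\alpha,2^{-\alpha}Q)$, so the minimax rate is $R_n(\alpha)$. By (3.4), it is attained adaptively for all $1/2<\alpha<3/4$.

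**4. Discussion.**

4.1. *The regular case.* Proposition 4.1 of Efromovich and Low (1996) describes a second obstruction. An estimator with risk $(4F(\theta)+o(1))/n$ uniformly over some $H(\alpha,Q)$, $\alpha>3/4$, cannot have risk $O(n^{-1})$ over $H(3/4,Q)$. Sign information removes this obstruction too.

PROPOSITION 4.1. *For arbitrary $\mathcal S$ and $\varepsilon$, the estimator* (3.3) *satisfies*

$$\sup_{\theta\in H(\alpha,Q)}\big|nE_\theta(\tilde F_n-F(\theta))^2-4F(\theta)\big|\to0,\qquad\alpha>3/4,\tag{4.1}$$

$$\mathcal R\big(H(3/4,Q),\tilde F_n\big)\le Cb_n/n.\tag{4.2}$$

*If $\varepsilon\equiv0$ and $h_k=O(2^{k/2}k^{-2})$, then also*

$$\mathcal R\big(H(3/4,Q;\mathcal S,0),\tilde F_n\big)\le C/n.\tag{4.3}$$

By (3.5), (4.1) and (4.2), $\tilde F_n$ matches the maximum risk bounds (4.14) of Efromovich and Low over the full hyperrectangles. With known signs it also attains $R_n(\alpha)$ over $H^+(\alpha,Q)$ for every $\alpha>1/2$.

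4.2. *Besov and Sobolev classes.* Without sign information, hyperrectangles and Sobolev ellipsoids have the same adaptive rates. With known signs they do not. For $2\le p<\infty$ define

$$\mathcal B_p(\alpha,Q)=\Big\{\theta:\Big(2^{-k}\sum_{i\in D_k}|\theta_i|^p\Big)^{1/p}\le Q2^{-\alpha k},\ k\ge0\Big\},$$

with the usual modification for $p=\infty$. Let $\mathcal B_p^+(\alpha,Q)$ be its nonnegative part. These sets lie between $H^+(\alpha,Q)$ and $\mathcal B_2(\alpha,Q)$, so their minimax rate is again $R_n(\alpha)$.

PROPOSITION 4.2. *Let $1/2<\alpha<3/4$. Construct $\tilde F_n$ with $\varepsilon\equiv0$ and with only the all-plus pattern in each list.*

(i) *If $2<p\le\infty$, then $\mathcal R(\mathcal B_p^+(\alpha,Q),\tilde F_n)\le CR_n(\alpha)$, where $C$ may depend on $p$.*

(ii) *Every estimator satisfying* (1.3) *has maximum risk at least $cR_n(\alpha)B_n(\alpha)$ over $\mathcal B_2^+(\alpha,Q)$. The same holds over the nonnegative part of the ellipsoid $\sum i^{2\alpha-1}\theta_i^2\le Q^2$. The estimator $\tilde F_n$ attains this order on both sets.*

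When $p=2$, the energy of a block can sit on so few coordinates that their sum is undetectable. Any $p>2$ rules this out at the critical frequencies.

**5. Proofs.** Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable under $P_\theta$. The lower bounds use the following standard mixture form of the constrained risk argument of Brown and Low (1996).

LEMMA 5.1. *Let $\pi$ be a prior supported on a finite subset of $\Theta$. Put $\chi(\pi)=E\exp(n\langle\theta,\theta'\rangle)$, where $\theta$ and $\theta'$ are independent with law $\pi$. Then*

$$\mathcal R^{1/2}(\Theta,\hat F_n)\ge E_\pi F(\theta)-\{\chi(\pi)E_0\hat F_n^2\}^{1/2}.$$

PROOF. The likelihood ratio of the mixture with respect to $P_0$ has second moment $\chi(\pi)$. By the Cauchy–Schwarz inequality, $E_\pi E_\theta\hat F_n\le\{\chi(\pi)E_0\hat F_n^2\}^{1/2}$. Also $F(\theta)-E_\theta\hat F_n\le\mathcal R^{1/2}(\Theta,\hat F_n)$ for every $\theta\in\Theta$. Average the latter inequality over $\pi$. □

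In particular, if (1.3) holds and $\chi(\pi)\le n^{\delta/2}$, then

$$\mathcal R^{1/2}(\Theta,\hat F_n)\ge E_\pi F(\theta)-o(n^{-\kappa}).\tag{5.1}$$

PROOF OF THEOREM 2.1. Put $\tau_i=Qi^{-\alpha}$. Choose a finitely supported $x$ which is feasible in (2.2) and has $\sum x_i\ge w_n(\alpha)-n^{-1}$. Replace $x_i$ by zero whenever $n\tau_i^2>1$. There are $O(n^{1/(2\alpha)})$ such indices, so by Cauchy–Schwarz the sum decreases by $O(n^{1/(4\alpha)}d_n)=o(n^{-1/2})$.

The law with masses $\varepsilon_i/(1+\varepsilon_i)$ at $\tau_i$ and $1/(1+\varepsilon_i)$ at $-\varepsilon_i\tau_i$ has mean zero and variance $\varepsilon_i\tau_i^2$. Let $\gamma=\min\{Q^2,\sqrt{\delta/2}\}$, so that $\gamma x_i\le\varepsilon_i\tau_i^2$. Shrinking these laws toward zero gives independent variables $\zeta_i\in[-\varepsilon_i\tau_i,\tau_i]$ with mean zero and variance $\gamma x_i$.

Fix one pattern $s$ from each list and put $\theta_i=s_i\zeta_i$. The resulting prior is supported on the class. For an independent copy $\zeta'$ we have $|n\zeta_i\zeta_i'|\le1$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

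$$\chi(\pi)\le\prod_i(1+n^2\gamma^2x_i^2)\le\exp(\gamma^2\ln n)\le n^{\delta/2}.$$

By (5.1), $\mathcal R^{1/2}\ge\gamma w_n(\alpha)-o(n^{-\kappa})$. The minimax bound gives $\mathcal R^{1/2}\ge cn^{-\kappa}$. Adding the two inequalities proves (2.3). □

PROOF OF (2.4). Let $m_j=\lceil2^jj^{-\gamma_1}\rceil$ and $e_j=j^{-\gamma_2}2^{-2\alpha j}$. The nonzero upper bounds $\varepsilon_ii^{-2\alpha}$ in $D_j$ lie in $[e_j/4,e_j]$. Let $k$ be the first index with $m_ke_k^2\le d_n^2$. Then $k\asymp\ln n$ and $m_ke_k^2\asymp d_n^2$.

Filling block $k$ shows that $w_n(\alpha)\ge m_ke_k/4$. Applying Cauchy–Schwarz to the earlier blocks gives

$$w_n(\alpha)\le d_n\Big(1+\sum_{1\le j<k}m_j\Big)^{1/2}+\sum_{j\ge k}m_je_j\le Cd_n\sqrt{m_k}.$$

Hence $w_n^2(\alpha)\asymp d_n^2m_k$. Substituting $2^k\asymp\{d_n^{-2}(\ln n)^{-\gamma_1-2\gamma_2}\}^{1/(4\alpha-1)}$ yields (2.4). □

PROOF OF THEOREM 2.2. We use a random coding argument. Take $\mathcal S_0$ to be trivial. For $k\ge1$ put $J=2^k$ and $r=\lfloor\sqrt{J\ell(k)}/\ln2\rfloor$. Let $g_1,\dots,g_r$ be independent and uniform on $\{-1,1\}^{D_k}$, and let $\mathcal S_k$ be the group they generate. Its entropy is at most $r\ln2$, as required.

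For $x\in\{0,1\}^r$ write $g^x=\prod_jg_j^{x_j}$. For integers $1\le L\le\ell(k)$ set

$$Z_L=2^{-r}\sum_x\exp\Big(\sqrt{L/J}\sum_{i\in D_k}(g^x)_i\Big).$$

For $x\ne0$ the vector $g^x$ is uniform on the whole cube. Consequently

$$EZ_L\le2^{-r}e^{\sqrt{LJ}}+\cosh^J\big(\sqrt{L/J}\big)\le2+e^{L/2}\le3e^{L/2}.$$

It follows that $E\sum_Le^{-3L}Z_L\le3\sum_{L\ge1}e^{-5L/2}<1$. We may therefore fix generators for which $Z_L\le e^{3L}$ for all these $L$. This choice does not involve $n$, $\alpha$, $Q$ or $\delta$.

Given $n$, take $L=\lfloor\min\{\ell(\ln n),(\delta/6)\ln n\}\rfloor$. Since $1\le\ell(x)\le x$, we have $L\ge1$ and $L\asymp\ell(\ln n)$ for large $n$. Let $k$ be the largest integer such that

$$a^2:=n^{-1}\sqrt{L/2^k}\le Q^22^{-2\alpha(k+1)}.$$

Then $2^k\asymp(n^2/L)^{1/(4\alpha-1)}$. In particular $k\ge\ln n$ for large $n$, and so $L\le\ell(k)$.

Let $\theta=as$ on $D_k$, with $s$ uniform on $\mathcal S_k$, and let $\theta=0$ elsewhere. This prior is supported on $H(\alpha,Q;\mathcal S,0)$. The product of two independent uniform elements of $\mathcal S_k$ is uniform, and so has the law of $g^x$ with $x$ uniform. Hence $\chi(\pi)=Z_L\le n^{\delta/2}$. Finally,

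$$F(\theta)=2^ka^2=n^{-1}\sqrt{L2^k}\asymp n^{-\kappa}L^{\kappa/2},$$

and (5.1) proves (2.5). □

To verify Remark 2.1, apply Sauer's lemma. It shows that a list with $h_k\ge c2^k$ realizes all sign patterns on some $D_k'\subset D_k$ with $|D_k'|\ge c'2^k$. Choose $k$ and $a$ as above with $L=\lfloor(\delta/6)\ln n\rfloor$. Put independent values $\pm a$ on $D_k'$ and zero elsewhere. Then $\chi(\pi)\le e^{L/2}$ and $F(\theta)\ge c'2^ka^2$, so (5.1) applies again.

The upper bounds rest on one oracle inequality. For $\theta\in\mathcal B_2(\alpha,Q)$, a set which contains $H(\alpha,Q)$, put

$$u_k=F(D_k)/\sigma_k,\qquad U_k=Q^22^{k(1-2\alpha)}/\sigma_k,$$

so that $u_k\le U_k$. Let $\lambda_k$ be defined as $T_k$ is in (3.1), with $\theta_i$ in place of $Y_i$. By Cauchy–Schwarz,

$$\lambda_k\le\sqrt{u_k}.\tag{5.2}$$

For $M\subset\mathcal K$ and $A\in\mathcal A$ define

$$\Delta(M,A)=\sum_{k\in\mathcal K\setminus M}\sigma_k\min\{u_k,2\psi(\lambda_k-2\nu_k)\}+F(D_M\setminus A)+16d_n\sqrt{|A|}.$$

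LEMMA 5.2. *Let $\alpha>1/2$. Uniformly over $\theta\in\mathcal B_2(\alpha,Q)$,*

$$\|G-F(I)\|_2\le\min_{M,A}\Delta(M,A)+C\sum_{k\in\mathcal K}\sigma_k\min(U_k,1)+o(n^{-1/2}).\tag{5.3}$$

PROOF. We use the noncentral chi-squared inequality of Birgé (2001, Lemma 8.1). In our notation it implies that, for every finite set $A$ and every $x>0$,

$$P\Big(n|X(A)-F(A)|>2\sqrt{(|A|+2nF(A))x}+2x\Big)\le2e^{-x}.\tag{5.4}$$

Let $\Omega$ be the event that both of the following hold:

$$|T_k-\lambda_k|\le\nu_k\quad\text{for all }k\in\mathcal K,\tag{5.5}$$

$$|X(A')-F(A')|\le8d_n\sqrt{|A'|}+q_n\quad\text{for all }A'=A\cap D_M,\ A\in\mathcal A,\ M\subset\mathcal K.\tag{5.6}$$

Here $q_n=8\sqrt{2F(I)\ln n/n}+32\ln n/n$. Since $F(I)\le C(n/\ln n)^{1-2\alpha}$, we have $q_n=o(n^{-1/2})$.

The maximum defining $T_k$ involves at most $4n^4e^{h_k}$ normal variables, each of variance at most $2^{-k/2}$. Thus (5.5) fails with probability at most $8n^{-9}|\mathcal K|$. There are at most $8n^6$ sets in (5.6). By (5.4) with $x=16\ln n$, that event fails with probability at most $16n^{-10}$. Hence $P(\Omega^c)\le Cn^{-8}$.

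We always have $0\le G\le\sum_{i\in I}Y_i^2$, and the last sum has $L_4$ norm $O(n)$. By Hölder's inequality,

$$\|(G-F(I))1_{\Omega^c}\|_2\le CnP(\Omega^c)^{1/4}\le C/n.\tag{5.7}$$

Next put $\xi_k=\{X(D_k)-F(D_k)\}/\sigma_k$ and

$$N_k=\sigma_k\big(|\xi_k|-\psi(\sqrt{u_k})\big)_+.$$

On $\Omega$, (5.2) and (5.5) give

$$\psi(\sqrt{u_k})\le t_k\le\psi(\lambda_k-2\nu_k).$$

Since $V_k=\sigma_k(u_k+\xi_k-t_k)_+$, it follows that on $\Omega$

$$F(D_k)-\sigma_k\min\{u_k,2\psi(\lambda_k-2\nu_k)\}-N_k\le V_k\le F(D_k)+N_k.\tag{5.8}$$

By (5.6) and (5.8), every term in the maximum (3.3) is at most $F(I)+\sum_kN_k+q_n$. The term indexed by $(M,A)$ is at least $F(I)-\Delta(M,A)-\sum_kN_k-q_n$. Therefore

$$|G-F(I)|1_\Omega\le\min_{M,A}\Delta(M,A)+\sum_{k\in\mathcal K}N_k+q_n.\tag{5.9}$$

It remains to bound $N_k$. For large $n$ and all $k\in\mathcal K$ we have $nF(D_k)\le2^k$, because $\alpha>1/2$. So (5.4) gives

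$$P\big(|\xi_k|>2\sqrt{3x}+2^{1-k/2}x\big)\le2e^{-x}.$$

In particular $\|\xi_k\|_4\le C$, and $P(|\xi_k|>4\sqrt x)\le2e^{-x}$ for $0\le x\le2^k/16$.

Let $v_k=\min\{1,\max(u_k,n^{-1})\}$ and $x=4\ln(1/v_k)$. Then $4\sqrt x=\psi(\sqrt{u_k})$, and $x\le4\ln n\le2^k/16$ for large $n$. Hölder's inequality gives

$$\|N_k\|_2\le\sigma_k\|\xi_k\|_4(2v_k^4)^{1/4}\le C\sigma_k\{\min(U_k,1)+n^{-1}\}.$$

Since $\sum_{k\in\mathcal K}\sigma_k\le4$, combining this with (5.7) and (5.9) proves the lemma. □

The remaining parts of the error are elementary:

$$\|X(I_0)-F(I_0)\|_2^2=\frac{4F(I_0)}n+\frac{2|I_0|}{n^2},\qquad\sum_{i\ge2^{k_1+1}}\theta_i^2\le Cn^{2-4\alpha}.\tag{5.10}$$

Now let $1/2<\alpha\le3/4$. The $U_k$ form a decreasing geometric sequence, and

$$\sigma_k=\rho\,U_k^{\kappa-1},\qquad\text{where }\rho=Q^{2(1-\kappa)}n^{-\kappa}.$$

Splitting the sum at $U_k=y$ shows that, for $y>0$ and fixed $0\le\beta<1-\kappa$,

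$$\sum_k\sigma_k\min\{U_k,\ y^{1-\beta}U_k^\beta\}\le C\rho y^\kappa.\tag{5.11}$$

From (5.3), (5.10) and (5.11) with $y=1$ and $\beta=0$, we obtain

$$\|\tilde F_n-F(\theta)\|_2\le\min_{M,A}\Delta(M,A)+Cn^{-\kappa},\qquad\theta\in\mathcal B_2(\alpha,Q).\tag{5.12}$$

PROOF OF THEOREM 3.1. By (5.11) with $\beta=0$,

$$\Delta(\emptyset,\emptyset)\le\sum_k\sigma_k\min\{U_k,16\sqrt{\ln n}\}\le C\rho(\ln n)^{\kappa/2}.$$

This proves (3.5), and does so over all of $\mathcal B_2(\alpha,Q)$.

To prove (3.4), put $c_i=\varepsilon_ii^{-2\alpha}$. We first find $A\in\mathcal A$ such that

$$\sum_{i\in I\setminus A}c_i\le w_n(\alpha),\qquad d_n\sqrt{|A|}\le w_n(\alpha).\tag{5.13}$$

If $\sum_{i\in I}c_i^2\le d_n^2$, take $A=\emptyset$. Otherwise choose $y>0$ with $\sum_{i\in I}\min(c_i,y)^2=d_n^2$, and take $A=\{i\in I:c_i>y\}$. The vector with entries $\min(c_i,y)$, $i\in I$, is feasible in (2.2). This gives the first inequality in (5.13), and also $y|A|\le w_n(\alpha)$ and $d_n^2\le yw_n(\alpha)$. Multiplying the last two bounds gives the second inequality.

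Now let $\theta\in H(\alpha,Q;\mathcal S,\varepsilon)$. Fix $k\in\mathcal K$ and a pattern $s$ satisfying (2.1). Put $\bar\tau=Q2^{-\alpha k}$, so that $Qi^{-\alpha}\le\bar\tau\le2Qi^{-\alpha}$ on $D_k$. Considering the two signs of $s_i\theta_i$ separately, we find

$$\theta_i^2\le\bar\tau s_i\theta_i+3Q^2c_i,\qquad i\in D_k.$$

Sum this over $D_k\setminus A$. Since $\bar\tau2^{3k/4}n^{-1/2}=\sigma_k\sqrt{U_k}$, the definition of $\lambda_k$ gives

$$F(D_k\setminus A)\le\sigma_k\sqrt{U_k}\,\lambda_k+3Q^2\sum_{i\in D_k\setminus A}c_i.\tag{5.14}$$

Choose the nonrandom set

$$M=\{k\in\mathcal K:\lambda_k\le\max(4\nu_k,U_k^{-1/2})\}.$$

For $k\in\mathcal K\setminus M$ we have $\lambda_k-2\nu_k\ge U_k^{-1/2}/2$. Hence

$$\min\{u_k,2\psi(\lambda_k-2\nu_k)\}\le\min\{U_k,16\sqrt{\ln_+(4U_k)}\}\le C\min\{U_k,U_k^{1/4}\}.$$

By (5.11) with $\beta=1/4$, these blocks contribute at most $C\rho$ to $\Delta(M,A)$.

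Let $\nu=\max_{k\in\mathcal K}\nu_k$. For $k\in M$, combine (5.14) with $F(D_k)\le\sigma_kU_k$ to get

$$F(D_k\setminus A)\le\sigma_k\min(U_k,1)+\sigma_k\min(U_k,4\nu\sqrt{U_k})+3Q^2\sum_{i\in D_k\setminus A}c_i.$$

Summing over $k\in M$ and using (5.11) and (5.13), we obtain

$$\Delta(M,A)\le C\rho+Cw_n(\alpha)+\sum_{k\in\mathcal K}\sigma_k\min(U_k,4\nu\sqrt{U_k}).\tag{5.15}$$

The argument up to this point is also valid for $\alpha=3/4$.

If $\alpha<3/4$, then $\kappa<1/2$, and (5.11) applies with $\beta=1/2$ and $y=16\nu^2$. The last sum in (5.15) is therefore at most $C\rho\nu^{2\kappa}$. For large $n$ we have $\nu^2\le2\sqrt{L_n}+1$. Thus

$$\Delta(M,A)\le Cn^{-\kappa}(1+L_n^{\kappa/2})+Cw_n(\alpha),$$

and (5.12) proves (3.4). □

PROOF OF PROPOSITION 4.1. Both $\Delta(\emptyset,\emptyset)$ and the sum in (5.3) are at most

$$\sum_{k\ge k_0}\sigma_kU_k\le C(n/b_n)^{1-2\alpha}.$$

For $\alpha>3/4$ this is $o(n^{-1/2})$, because $b_n\le\ln n$. Also $|I_0|\le n/b_n$, and $F(I_0)\to F(\theta)$ uniformly. Now (4.1) follows from (5.3) and (5.10). For $\alpha=3/4$ the same bound gives (4.2).

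Under the conditions of (4.3) we have $w_n(3/4)=0$, $\nu=O(1/\ln n)$ and $\sigma_k\sqrt{U_k}=\rho$. The last sum in (5.15) is then at most $4\nu\rho|\mathcal K|=O(\rho)$, and (5.12) completes the proof. □

PROOF OF PROPOSITION 4.2. (i) Put $\eta=(p-2)/(p-1)$, with $\eta=1$ if $p=\infty$. Let $m_q$ denote the power mean of order $q$ of the nonnegative numbers $\theta_i$, $i\in D_k$. Hölder's inequality gives $m_2^2\le m_1^\eta m_p^{2-\eta}$. Moreover,

$$u_k=n2^{k/2}m_2^2,\qquad\lambda_k=n^{1/2}2^{k/4}m_1,\qquad U_k\ge n2^{k/2}m_p^2.$$

Hence $u_k\le\lambda_k^\eta U_k^{1-\eta/2}$. We claim that

$$\min\{u_k,2\psi(\lambda_k-2\nu_k)\}\le C\min\{U_k,U_k^{1/4}\}.\tag{5.16}$$

This is clear if $u_k\le1$. Otherwise $U_k>1$ and $\lambda_k\ge U_k^{-1/\eta}$, and there are two cases.

If $\lambda_k\ge4\nu_k$, then $\psi(\lambda_k-2\nu_k)\le8\{\ln(4U_k^{2/\eta})\}^{1/2}$.

If $\lambda_k<4\nu_k$, then $4U_k^{1/\eta}\ge\nu_k^{-1}\ge n^{1/5}$ for large $n$, since $h_k=0$. Therefore

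$$\psi(\lambda_k-2\nu_k)\le8\sqrt{\ln n}\le8\{5\ln(4U_k^{1/\eta})\}^{1/2}.$$

In both cases (5.16) follows. By (5.11), $\Delta(\emptyset,\emptyset)\le C\rho$, and (5.12) proves (i).

(ii) The ellipsoid is contained in $\mathcal B_2(\alpha,Q)$. So the upper bound was obtained in the proof of (3.5), and it suffices to prove the lower bound for the nonnegative part of the ellipsoid. We use a sparse prior of the kind familiar from signal detection [see, e.g., Baraud (2002)].

Let $k$ be the largest integer such that

$$n^{-1}\{(\delta/4)2^k\ln n\}^{1/2}\le Q^22^{(k+1)(1-2\alpha)}.$$

Let $m$ be the largest power of two with $m^2\le(\delta/4)2^k\ln n$. For large $n$ we have $1\le m\le2^k$. Divide $D_k$ into $m$ cells of equal size. In each cell, independently, set one uniformly chosen coordinate equal to $n^{-1/2}$. Set all other coordinates equal to zero.

By the choice of $k$, the prior is supported on the nonnegative part of the ellipsoid. Furthermore,

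$$\chi(\pi)=\{1+(e-1)m2^{-k}\}^m\le\exp(2m^22^{-k})\le n^{\delta/2}.$$

Since $2^k\asymp(n^2/\ln n)^{1/(4\alpha-1)}$, we have $F(\theta)=m/n\asymp n^{-\kappa}(\ln n)^{\kappa/2}$. Inequality (5.1) completes the proof. □
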